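\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{observation}[theorem]{Observation}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{G}}
\newcommand{\bid}{\mathbf{r}}
\newcommand{\IRR}{\mathrm{IRR}}
\newcommand{\IPS}{\mathrm{IPS}}
\newcommand{\mv}[1]{\overset{#1}{\rightarrow}}

\title{On the Convergence of Iterated Picking Sequences\\ under Adjacent Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

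\begin{document}

\maketitle

\begin{abstract}
In an iterated picking sequence, agents revise their reported rankings one at a time, and the items are handed out once nobody gains from a further revision. Lucet et al.\ (2026) showed that Iterated Round Robin can cycle with two agents and four items. They conjectured that two agents always converge if a revision may only exchange two adjacent items. We prove this conjecture in a stronger form: for two agents with additive utilities, strictly profitable adjacent swaps never cycle, whatever the picking sequence, the initial bids and the choice of swaps.

For Round Robin with two agents and $m$ items, we then show that the worst-case number of consecutive profitable adjacent swaps is $2^{\Theta(m)}$. The lower bound starts from truthful bids, but its swaps need not be best responses. The upper bound rests on an invariant: no profitable adjacent swap changes the allocation that would result if the other agent picked first. Finally, we show that the limit of two agents is exact for every sequence that can be cut into two parts each containing all the agents: with three or more, best adjacent swaps can cycle from truthful bids.
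\end{abstract}

\section{Introduction}

A picking sequence \cite{BL11} allocates indivisible goods by calling on the agents in a prescribed order. Each agent submits a ranking of the items, and receives at each of her turns the first item of this ranking that is still available. The best-known example is Round Robin (RR), whose outcome under truthful reports is envy-free up to one item (EF1) for additive utilities \cite{CKMPSW19}. However, an agent can often gain by postponing an item that the others are in no hurry to take \cite{BL14}.

The equilibria of the resulting game have been studied closely. Every picking sequence has a pure Nash equilibrium (PNE) \cite{AGW17}. With two agents, every PNE of RR is EF1 for the true utilities \cite{ABFLLR24}. With more agents this was recently shown to fail, although an approximate guarantee survives \cite{AABFLR26}. Less is known about whether agents who react to one another ever settle down. Aziz, Goldberg and Walsh \cite{AGW17} found that profitable deviations can cycle already for two agents.

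Lucet et al.\ \cite{LSBBMN26} asked which restrictions on manipulations restore convergence. In their Iterated Round Robin (IRR), the agents start from truthful bids and take turns playing a best admissible manipulation. They showed that two agents can still cycle if each manipulation moves a single item, or exchanges two items. They also proved convergence, for any number of agents, under \emph{item-preserving swaps}, in which the manipulator must keep the item she demotes. This last restriction refers to the outcome of the manipulation. They left open the simplest restriction on the bid itself, the \emph{adjacent swap}, which exchanges two consecutive items. For this restriction they gave a cycle with three agents, proved convergence for two agents and four items, and conjectured convergence for two agents and any number of items.

In iterated voting, convergence often depends on the initial profile and on which profitable move an agent selects \cite{MPRJ17}. The strongest guarantee is the \emph{finite improvement property} \cite{MS96}, which states that no sequence of profitable moves is infinite. Our main result (Section~\ref{sec:two}) is that adjacent swaps have this property for two additive agents and \emph{every} picking sequence. The conjecture is the special case of RR, truthful initial bids and best responses. The proof splits the Kendall tau distance, which serves in \cite{LSBBMN26} as a potential for item-preserving swaps, into one quantity per item. It then examines an extremal move of a hypothetical cycle, a device familiar from iterated voting \cite{Meir15,LMOP19}.

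We next determine the limits of this result. In Section~\ref{sec:time}, we show that two-agent RR with $m$ items allows fewer than $8^m$ consecutive profitable adjacent swaps, and that exponentially many can occur from truthful bids. In comparison, two agents make at most $\binom m2$ item-preserving swaps \cite{LSBBMN26}. Our lower bound uses swaps that are profitable but not necessarily best, and we do not settle the running time of best responses. In Section~\ref{sec:three}, we show that best adjacent swaps can cycle whenever some turn has two other agents who each pick both before and after it. We also show that the process can stop at an allocation that is not EF1 with only two agents, whereas the examples of \cite{LSBBMN26} use three.

\section{Model}
\label{sec:model}

We use the full-information model of \cite{LSBBMN26}, and most of its notation.

\vspace{0.1cm}
\noindent\textbf{Static setting.} There is a set $\agents=\{1,\ldots,n\}$ of agents and a set $\items$ of $m$ items. Agent $i$ has a true ranking $\succ_i$ of the items and a nonnegative additive utility function $v_i$ consistent with it. We write rankings as words, best item first, with capital letters for possibly empty subwords. A \emph{bid vector} $\bid=(r_1,\ldots,r_n)$ consists of one reported ranking per agent.

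A picking sequence is a word $\pi=\pi_1\cdots\pi_m\in\agents^m$. In the \emph{run} of $\pi$ on $\bid$, agent $\pi_t$ picks at turn $t$ the available item that comes first in her bid. The run yields an allocation $A$, in which $A(i)$ is the bundle of agent $i$. Round Robin is the sequence $12\cdots n12\cdots$ of length $m$. For $\alpha\in(0,1]$, an allocation is \emph{$\alpha$-EF1} if, for all agents $i,j$ with $A(j)\neq\emptyset$, some $g\in A(j)$ satisfies $v_i(A(i))\geq\alpha\, v_i(A(j)\setminus\{g\})$. The case $\alpha=1$ is EF1.

\begin{definition}[adjacent swap]
An \emph{adjacent swap} by agent $i$ replaces her bid $LghR$ by $LhgR$, and leaves the other bids as they are. It is \emph{profitable} if it strictly increases her utility for her bundle. A bid vector at which no agent has a profitable adjacent swap is a \emph{PNE under adjacent swaps}.
\end{definition}

\noindent\textbf{Iterated setting.} We distinguish arbitrary profitable swaps from the best-response dynamics of \cite{LSBBMN26}.

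\begin{definition}[improvement path, execution]
An \emph{improvement path} is a sequence of bid vectors, each obtained from the previous one by a profitable adjacent swap. An \emph{execution} of $\IPS_\pi$ under adjacent swaps is an improvement path for $\pi$ that starts from the truthful bids, and in which each swap maximizes the mover's utility among her adjacent swaps. We write $\IRR$ for $\IPS_\pi$ when $\pi$ is Round Robin.
\end{definition}

We say that $\IPS_\pi$ \emph{converges} under adjacent swaps if, for all preferences, it has no infinite execution. Every execution that is continued as long as possible then ends at a PNE under adjacent swaps.

\begin{conjecture}[from \cite{LSBBMN26}]
\label{conj}
With two agents, $\IRR$ converges under adjacent swaps for every number of items.
\end{conjecture}

In examples, $\{r_1,r_2\}[A(1),A(2)]$ denotes a bid vector and its allocation, and $\mv{i}$ denotes a swap by agent $i$.

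\section{Two Agents}
\label{sec:two}

In this section, $n=2$ and $\pi$ is arbitrary. When one agent is called $i$, the other is called $j$.

\begin{definition}[tail]
Given a bid vector, the \emph{tail} $Q(x)$ of an item $x$ is the set of items ranked below $x$ in both bids.
\end{definition}

The sizes of the tails add up to $\binom m2$ minus the Kendall tau distance, that is, minus the number of pairs on which the bids disagree. By transitivity,
\begin{equation}
\label{eq:nested}
y\in Q(x)\quad\Longrightarrow\quad Q(y)\subseteq Q(x)\setminus\{y\}.
\end{equation}

\begin{definition}[pivot, companion, base]
Consider an adjacent swap by agent $i$. Of the two swapped items, the one ranked higher by agent $j$ is the \emph{pivot} $g$, and the other is the \emph{companion} $h$. The swap links two bid vectors $\bid^+$ and $\bid^-$, where
\[
r_i^+=LghR\qquad\text{and}\qquad r_i^-=LhgR.
\]
It is a \emph{promotion} if it goes from $\bid^-$ to $\bid^+$, and a \emph{demotion} otherwise. Its \emph{base} $B$ is the tail of $g$ in $\bid^-$.
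\end{definition}

Only the relative order of $g$ and $h$ changes, and $g\notin Q(h)$ in both vectors because $j$ ranks $g$ above $h$. Together with \eqref{eq:nested}, this gives the following.

\begin{observation}
\label{obs:tails}
The tail of the pivot is $B$ in $\bid^-$ and $B\cup\{h\}$ in $\bid^+$. Every other item has the same tail in both vectors, and $Q(h)\subseteq B$.
\end{observation}

We now express the gain from a swap in terms of its base. For a set $X$ of items, let $W_i(X)$ be the utility that agent $i$ collects when the last $|X|$ turns of $\pi$ are run on $X$. This number depends on the bids only through their restrictions to $X$.

\begin{lemma}
\label{lem:swap}
Consider an adjacent swap by agent $i$ with pivot $g$, companion $h$ and base $B$. Suppose that the allocations $A^+$ and $A^-$ obtained from $\bid^+$ and $\bid^-$ are different.
\begin{enumerate}
\item[(a)] Let $t=m-|B|$. There is a turn $s<t$, with $g$ and $h$ both available, at which agent $i$ picks $g$ under $\bid^+$ and $h$ under $\bid^-$. Turns $s+1,\ldots,t$ belong to agent $j$, who picks $g$ at turn $t$ under $\bid^-$.
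\item[(b)] We have $v_i(A^+(i))-v_i(A^-(i))=v_i(g)-\theta$, where the \emph{threshold} $\theta$ is
\[
\theta=v_i(h)+W_i(B)-W_i(B\cup\{h\}).
\]
\item[(c)] If $Q(h)=B$, then $\theta=v_i(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two runs coincide until the first turn $s$ at which $g$ or $h$ is picked, and this turn is the same in both. Once $g$ is gone, $\bid^+$ and $\bid^-$ agree on the remaining items. If $\pi_s=j$, then $j$ picks $g$ in both runs, so that $A^+=A^-$. Hence $\pi_s=i$, all the items of $L$ are gone, and $i$ picks $g$ under $\bid^+$ and $h$ under $\bid^-$.

Let $t>s$ be the turn at which $g$ is picked under $\bid^-$. From turn $s+1$ to turn $t$, item $g$ is the first available item of $r_i^-$. Hence turns $s+1,\ldots,t-1$ belong to $j$. At these turns she picks items that she ranks above $g$, and therefore above $h$, so she picks the same items under $\bid^+$. If $\pi_t=i$, then $i$ picks $h$ at turn $t$ under $\bid^+$, and again $A^+=A^-$. Hence $\pi_t=j$.

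Consider the run on $\bid^-$ just after turn $t$. Every item that precedes $g$ in either bid is gone. No item of $B$ is gone, since none can be picked while $g$ is available. Thus the set of available items is exactly $B$, and $t=m-|B|$. This proves (a).

Under $\bid^+$, the set of available items just before turn $t$ is therefore $B\cup\{h\}$. If $C$ is the set of items picked by $i$ before turn $s$, then
\begin{align*}
v_i(A^-(i))&=v_i(C)+v_i(h)+W_i(B),\\
v_i(A^+(i))&=v_i(C)+v_i(g)+W_i(B\cup\{h\}),
\end{align*}
which proves (b). Finally, if $Q(h)=B$, then $j$ picks $h$ from $B\cup\{h\}$ at turn $t$. So $W_i(B\cup\{h\})=W_i(B)$, which proves (c).
\end{proof}

Thus the base of a profitable swap determines who makes it, namely the agent other than $\pi_{m-|B|}$. A profitable promotion has $v_i(g)>\theta$, and a profitable demotion has $\theta>v_i(g)$. The difficulty is that thresholds change along the way.

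\begin{example}
Take Round Robin with true rankings $(abcd,bdac)$, and the execution
\[
\begin{aligned}
\{abcd,bdac\}[ac,bd]&\mv{1}\{bacd,bdac\}[ba,dc]\\
&\mv{2}\{bacd,badc\}[bc,ad]\\
&\mv{1}\{abcd,badc\}[ac,bd].
\end{aligned}
\]
The first swap promotes $b$, with companion $a$, base $\{c,d\}$ and threshold $v_1(c)$. The second promotes $a$, whose tail becomes $\{c,d\}$. This raises the threshold of the first swap to $v_1(a)$, so agent~$1$ now gains by undoing it. The Kendall tau distance takes the values $3,2,1,2$, and so is not a potential.
\end{example}

\begin{theorem}
\label{thm:main}
For two agents with additive utilities and any picking sequence, every improvement path is finite, whatever its initial bid vector. In particular, Conjecture~\ref{conj} holds.
\end{theorem}

\begin{proof}
There are finitely many bid vectors, so it suffices to rule out a cycle of profitable adjacent swaps. Suppose that there is one, and repeat it indefinitely in both directions of time. Call an item \emph{active} if it is the pivot of some swap of the cycle, and \emph{passive} otherwise. Two passive items are never exchanged, so the restrictions of both bids to the passive items are constant.

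Among the bases of the swaps of the cycle, fix one, $B$, of minimum size. By Lemma~\ref{lem:swap}(a), all swaps with base $B$ are made by the same agent, say $i$.

By Observation~\ref{obs:tails}, the tail of an active item stays the same until this item is next a pivot, and it then contains the base of that swap. Hence, at all times,
\begin{equation}
\label{eq:active}
|Q(x)|\geq|B|\quad\text{for every active item }x.
\end{equation}
At some time $B$ is the tail of an item, and by \eqref{eq:nested} the members of $B$ then have tails smaller than $B$. So every item of $B$ is passive.

\medskip
\noindent\textbf{Resting items.} We say that an active item $x$ is \emph{resting} when $Q(x)=B$. A maximal period during which $x$ is resting begins and ends with a swap of pivot $x$, and $x$ is not a pivot in between. The first of these swaps cannot be a promotion, and the second cannot be a demotion, since either would have a base of size $|B|-1$. Therefore $x$ starts resting through a demotion with base $B$, and stops resting through a promotion with base $B$.

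The \emph{anchor} of a resting item $x$ is the nearest passive item above $x$ in the bid of agent~$i$, or the symbol $\bot$ if there is none. A swap of $x$ with a passive item would have $x$ as its pivot. Hence the anchor of $x$ does not change during a period of rest.

\medskip
\noindent\textbf{Thresholds.} Consider a swap with base $B$, pivot $x$ and companion $h$. In its vector $\bid^-$, item $x$ is resting and $h$ is immediately above $x$ in the bid of agent $i$. There are two cases.
\begin{itemize}
\item[(A)] \emph{The companion is active.} By Observation~\ref{obs:tails} and \eqref{eq:active}, we have $Q(h)=B$. So $h$ is also resting in $\bid^-$, with the same anchor as $x$. By Lemma~\ref{lem:swap}(c), the threshold is $v_i(h)$.
\item[(P)] \emph{The companion is passive.} Then it is the anchor $a$ of $x$, and the threshold is
\[
\theta_a=v_i(a)+W_i(B)-W_i(B\cup\{a\}).
\]
All the items of $B\cup\{a\}$ are passive, so $\theta_a$ is the same at all times.
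\end{itemize}

\noindent\textbf{The best and the worst item.} Some item rests at some time, because $B$ is a base. Let $a$ be its anchor at that time, and let $X$ be the set of all items that rest with anchor $a$ at some time. Let $x_{\max}$ and $x_{\min}$ be items of $X$ with the largest and the smallest value for $v_i$.

Consider a demotion through which $x_{\max}$ starts resting with anchor $a$. It is profitable, so its threshold exceeds $v_i(x_{\max})$. In case (A), the threshold would be the value of an item of $X$, which is impossible. So case (P) applies: $a\neq\bot$ and $\theta_a>v_i(x_{\max})$.

Now consider a promotion through which $x_{\min}$ stops resting with anchor $a$. Its threshold is less than $v_i(x_{\min})$, which again excludes case (A). So $v_i(x_{\min})>\theta_a$. Altogether,
\[
\theta_a>v_i(x_{\max})\geq v_i(x_{\min})>\theta_a,
\]
a contradiction.
\end{proof}

The proof uses nothing about the utilities beyond additivity, so it also covers ties and items of negative value.

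A PNE under adjacent swaps need not be a PNE of the unrestricted game, and it does not inherit the EF1 guarantee for two agents. The following is proved in Appendix~\ref{app:ef1}.

\begin{proposition}
\label{prop:ef1}
For every $\alpha\in(0,1]$, there is an instance with $n=2$ and $m=7$ in which an execution of $\IRR$ ends at a PNE under adjacent swaps whose allocation is not $\alpha$-EF1.
\end{proposition}

\section{Convergence Time}
\label{sec:time}

By Theorem~\ref{thm:main}, an improvement path visits each of the $(m!)^2$ bid vectors at most once. In this section, we consider Round Robin with two agents, and show that the worst-case length is in fact $2^{\Theta(m)}$. Both bounds come from a comparison with the run in which the agents exchange their turns.

\begin{definition}[mirror run, colour, tight item]
The \emph{mirror run} of a bid vector is the run of $2121\cdots$ on it. Let $x_1,\ldots,x_m$ be the items in the order in which the mirror run picks them. We call $t$ the \emph{position} of $x_t$. The \emph{colour} of $x_t$ is the agent who picks it in the mirror run, that is, $2$ if $t$ is odd and $1$ if $t$ is even. Item $x_t$ is \emph{tight} if both bids rank it first among $x_t,\ldots,x_m$, and \emph{loose} otherwise.
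\end{definition}

Note that $x_m$ is always tight. Below, ``previous'' and ``next'' refer to positions, and the run of $1212\cdots$ is called the \emph{actual} run.

\begin{lemma}
\label{lem:blocks}
The turns of the actual run split into consecutive blocks of two kinds:
\begin{itemize}
\item a single turn $t$, where $x_t$ is tight and is picked by the agent who is not its colour;
\item two turns $t,t+1$, where $x_t$ is loose, and $x_{t+1}$ and $x_t$ are picked in this order, each by its colour.
\end{itemize}
Consequently, every loose item goes to its colour. Every tight item goes to the colour of the previous tight item, or to agent $1$ if there is none.
\end{lemma}

\begin{proof}
Suppose that the items available before turn $t$ of the actual run are $x_t,\ldots,x_m$, as is the case for $t=1$. The picker is the agent who is not the colour of $x_t$. If $x_t$ is tight, she picks it. Otherwise, she picks her first item among $x_{t+1},\ldots,x_m$, which is $x_{t+1}$, and the other agent then picks $x_t$. The decomposition follows by induction.

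Loose items occur only in blocks of two turns, and so go to their colours. The position of a tight item always ends a block. Let $x_t$ be tight, and let $s$ be the position of the previous tight item, with $s=0$ if there is none. The turns after $s$ are grouped in pairs until $t$ is reached. So $x_t$ goes to its own colour if $t-s$ is even, and to the other agent if $t-s$ is odd. In both cases it goes to agent $1$ if $s$ is even, and to agent $2$ if $s$ is odd.
\end{proof}

The next lemma says that no adjacent swap can change both allocations.

\begin{lemma}
\label{lem:mirror}
If an adjacent swap by agent $i$ changes the allocation of the actual run, then it leaves the colour of every item unchanged, and its companion has colour $i$.
\end{lemma}

\begin{proof}
Let $g$ be the pivot and $h$ the companion. Since the agents alternate, Lemma~\ref{lem:swap}(a) shows that, in the actual run on $\bid^-$, agent $i$ picks $h$ at some turn $s$ and agent $j$ picks $g$ at turn $s+1$. Let $x_1,\ldots,x_m$ be the mirror run of $\bid^-$. Turn $s$ is not a block by itself, because $j$ ranks the available item $g$ above $h$.

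Suppose first that $s$ begins a block of two turns. Then $g=x_s$ has colour $j$, and $h=x_{s+1}$ has colour $i$. So the first of $g,h$ to be picked in the mirror run is $g$, and it is picked by $j$. Their order in the bid of $i$ is therefore irrelevant, and $\bid^+$ has the same mirror run.

Suppose now that $s$ ends a block of two turns. Then $h=x_{s-1}$ has colour $i$. The items available before turn $s+1$ of the actual run are $x_{s+1},\ldots,x_m$, and both agents rank $g$ first among them. So $g=x_{s+1}$. In the mirror run, $j$ picks $x_s$ while $g$ is available, so she ranks $x_s$ above $g$ and $h$. Hence the mirror run of $\bid^+$ picks $g,x_s,h$ at turns $s-1,s,s+1$, and is otherwise the same. Agent $i$ receives both $g$ and $h$ in either mirror run.
\end{proof}

\begin{theorem}
\label{thm:upper}
For Round Robin with two agents and $m$ items, every improvement path has fewer than $8^m$ swaps.
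\end{theorem}

\begin{proof}
Fix an improvement path. Its bid vectors are distinct by Theorem~\ref{thm:main}, so it suffices to encode each of them with $3m$ bits. By Lemma~\ref{lem:mirror}, the sets $C_1$ and $C_2$ of items of each colour are constant along the path. Moreover, every swap by agent $j$ involves an item of $C_j$, so the restriction of $r_j$ to $C_i$ is constant.

For $x\in C_i$, let $\mu(x)=|Q(x)\cap C_i|$ and $\nu(x)=|Q(x)\cap C_j|$. If an item $y\in C_j$ is below $x$ in $r_j$, then the mirror run picks $y$ after $x$. As it is $i$ who picks $x$, item $y$ is also below $x$ in $r_i$. Hence $\nu(x)$ is simply the number of items of $C_j$ below $x$ in $r_j$.

We use $2m$ bits to record the sequence of colours in each bid. Since the restriction of $r_j$ to $C_i$ is known, these bits determine $\nu(x)$ for every $x$.

The pair $(\mu(x),\nu(x))$ changes only when $x$ is a pivot. The size of $Q(x)$ then moves between $q$ and $q+1$, where $q$ is the size of the base. By Lemmas~\ref{lem:swap}(a) and~\ref{lem:mirror}, the colour of the item that enters or leaves $Q(x)$ is the agent other than $\pi_{m-q}$. So the coordinate that changes depends only on $q$, and alternates with $q$. Therefore $(\mu(x),\nu(x))$ stays on a fixed staircase, whose unit steps increase the two coordinates in turn. On this staircase, each value of $\nu(x)$ allows at most two values of $\mu(x)$. One more bit per item thus determines $\mu$.

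Finally, the numbers $\mu(x)$ for $x\in C_i$ determine the restriction of $r_i$ to $C_i$, as in the usual inversion table of a permutation. Indeed, take the items of $C_i$ from last to first in $r_j$, and insert each item $x$ so that exactly $\mu(x)$ of the items already inserted are below it. Each bid is then determined by its restrictions to $C_1$ and $C_2$ and its sequence of colours.
\end{proof}

We now turn to the lower bound. It is convenient to describe bid vectors through their mirror runs.

\begin{definition}[layout]
A \emph{layout} consists of a bijection $p:\items\to\{1,\ldots,m\}$ and, for each item $x$, a \emph{key} $k(x)\in\{p(x),p(x)+2,p(x)+4,\ldots\}\cup\{\infty\}$, the finite keys being distinct. Agent $1$ gives $x$ the number $p(x)$ if $p(x)$ is even, and $k(x)$ otherwise. Agent $2$ gives $x$ the number $p(x)$ if $p(x)$ is odd, and $k(x)$ otherwise. Each agent bids the items by increasing number, with the items numbered $\infty$ in a fixed order.
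\end{definition}

By parity, the finite numbers used by an agent are distinct. Since $k\geq p$, induction on $t$ shows that the mirror run picks $p^{-1}(t)$ at turn $t$. So $p(x)$ is the position of $x$. If $p(x)<m$, then $x$ is tight exactly when $k(x)=p(x)$.

An item $x$ of colour $i$ at position $t<m$ can make an \emph{upward step} in two ways.
\begin{itemize}
\item \emph{Key step.} If $k(x)=t+2$ and no item has key $t$, set $k(x)=t$. This is an adjacent swap by agent $j$, of $x$ and the item at position $t+1$. It makes $x$ tight.
\item \emph{Position step.} Suppose that $k(x)=t$, that no item has key $t-1$, and that the item at position $t-2$ has key greater than $t$. Exchange the positions of these two items, and keep all keys. This is an adjacent swap by agent $i$. It makes $x$ loose, at position $t-2$.
\end{itemize}
A \emph{downward step} is the reverse of an upward step. An item \emph{climbs} by making upward steps, which alternate between the two kinds. A step of $x$ does not change which other items are tight, nor their positions.

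Given a step of $x$, consider the one of its two layouts in which $x$ is tight. The \emph{partner} of the step is the next tight item. The step is \emph{open} if the previous tight item has the colour opposite to that of $x$, or if there is no previous tight item and $x$ has colour $2$.

\begin{lemma}
\label{lem:step}
Consider an open step of $x$ with partner $w$. If it is upward, the mover gains $x$ and loses $w$. If it is downward, she gains $w$ and loses $x$. No other item changes hands.
\end{lemma}

\begin{proof}
Let $i$ be the colour of $x$, and apply Lemma~\ref{lem:blocks}. When $x$ is tight, $x$ goes to $j$ and $w$ goes to $i$. When $x$ is loose, $x$ goes to $i$ and $w$ goes to $j$. The other items are not affected. An upward step is made by $j$ if it makes $x$ tight, and by $i$ if it makes $x$ loose.
\end{proof}

The construction uses items $y_1,\ldots,y_K$ as the digits of a counter. They are followed by a tight item $f$ that both agents prefer to all of them. A digit can then move down profitably when its partner is $f$, and up profitably when its partner is a later digit. In the truthful bids, however, $f$ precedes the digits, so two preliminary phases are needed to carry them past it.

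\begin{theorem}
\label{thm:lower}
Let $m\geq19$ and $K=\lfloor(m-5)/14\rfloor$. For Round Robin with two agents and $m$ items, there are true rankings such that, for all consistent additive utilities, some improvement path from the truthful bids has at least $\binom{2K}{K}=2^{m/7-O(\log m)}$ swaps.
\end{theorem}

\begin{proof}
The true rankings are the bids of the following layout, where $1\leq \ell\leq K$. All other positions hold \emph{fillers}, whose key is $\infty$.
\begin{center}
\begin{tabular}{c|ccccc}
item & $c$ & $f$ & $u$ & $y_\ell$ & $z$\\ \hline
position & $2K+1$ & $12K+1$ & $12K+2$ & $12K+2+2\ell$ & $m$\\
key & $2K+3$ & $12K+3$ & $14K+4$ & $12K+2+2\ell$ & $m$
\end{tabular}
\end{center}
Items $c$ and $f$ have colour $2$, while $u$ and the digits $y_\ell$ have colour $1$. The tight items are the digits and $z$. Since $m\geq14K+5$, we have
\begin{align*}
&c\succ_1u\succ_1f\succ_1y_1\succ_1\cdots\succ_1y_K\succ_1z,\\
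&c\succ_2f\succ_2y_1\succ_2\cdots\succ_2y_K\succ_2u\succ_2z.
\end{align*}
For each step below, we give the previous tight item and the partner. They show that the step is open and, by Lemma~\ref{lem:step} and these two rankings, that it is profitable.

\medskip
\noindent\textbf{Phase 1: passing $u$.} First, $f$ climbs until it is tight at position $8K+1$. There is no previous tight item, and the partner is $y_1$. These steps are allowed, because no other named item has a position or a key between $8K+1$ and $12K+1$.

Then, for $\ell=1,\ldots,K$ in turn, $y_\ell$ climbs until it is loose at position $8K+4\ell-2$. The previous tight item is $f$. The partner is $y_{\ell+1}$, or $z$ if $\ell=K$. The first step of $y_\ell$ exchanges it with $u$, which moves to position $12K+2+2\ell<k(u)$. Its other position steps exchange it with fillers. It stays at least four positions after $y_{\ell-1}$, so keys remain distinct. The only odd keys are $2K+3$, $8K+1$ and possibly $m$, and they obstruct none of these steps.

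At the end of this phase, only $f$ and $z$ are tight, and $u$ has position $14K+2$ and key $14K+4$.

\medskip
\noindent\textbf{Phase 2: passing $f$.} For $\ell=1,\ldots,K$ in turn, perform the following operations. The first is empty when $\ell=1$.
\begin{center}
\begin{tabular}{cl|ccc}
& operation & mover & previous tight & partner\\ \hline
1 & $y_\ell$ climbs until loose at $8K+2$ & $1,2$ & $f$ & $z$\\
2 & $u$ steps up and becomes tight & $2$ & $f$ & $z$\\
3 & $f$ steps down and becomes loose & $1$ & none & $u$\\
4 & $c$ steps up and becomes tight & $1$ & none & $u$\\
5 & $u$ steps up and becomes loose & $1$ & $c$ & $z$\\
6 & $y_\ell$ climbs until loose at $2K+4\ell$ & $1,2$ & $c$ & $z$\\
7 & $c$ steps up and becomes loose & $2$ & none & $z$\\
8 & $f$ steps up and becomes tight & $1$ & none & $z$
\end{tabular}
\end{center}
Each round begins and ends with only $f$ and $z$ tight. It lowers the positions and keys of $c$ and $u$ by two, and leaves $f$ at position $8K+1$.

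Let us check that these steps are allowed. Throughout the phase, the position and key of $c$ lie in $[1,2K+3]$, those of the digits in $[2K+4,12K]$, and those of $u$ in $[12K+2,14K+4]$. Consecutive digits stay at least four positions apart. So keys remain distinct, and each position step involves a filler. The only key that could obstruct a position step is that of $f$. In operation~1, $y_\ell$ moves from $8K+4$ to $8K+2$ while $k(f)=8K+1$. In operation~6, it moves from $8K+2$ to $8K$ while $k(f)=8K+3$. Both steps are allowed.

After round $K$, let $c$ step up once more, with no previous tight item and partner $f$. It is now tight at position $1$.

\medskip
\noindent\textbf{Phase 3: counting.} Let $o=(o_1,\ldots,o_K)$ be an integer vector with $0\leq o_1\leq\cdots\leq o_K\leq K$, and put $o_{K+1}=K$. We say that a layout \emph{displays} $o$ if each $y_\ell$ has position $2K+4\ell+2o_\ell$ and a key larger by two, while $c,f,u,z$ are as at the end of Phase~2. All digits are then loose, and lie between the tight items $c$ and $f$. Phase~2 ends by displaying $(0,\ldots,0)$.

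Suppose that the layout displays $o\neq(K,\ldots,K)$, and let $\ell$ be the least index with $o_\ell<o_{\ell+1}$. Perform the following operations, in all of which the previous tight item is $c$.
\begin{enumerate}
\item Item $y_\ell$ steps down, and becomes tight two positions later. The partner is $f$.
\item For $q=1,\ldots,\ell-1$ in turn, $y_q$ climbs until it is loose at position $2K+4q$. The partner is $y_\ell$.
\item Item $y_\ell$ steps down again, and becomes loose. The partner is $f$.
\end{enumerate}
The digits stay at least four positions apart, within $[2K+4,8K]$, and no odd key lies in this interval. So all these steps are allowed. The layout now displays
\[
(0,\ldots,0,\,o_\ell+1,\,o_{\ell+1},\ldots,o_K).
\]
This is the successor of $o$ when nondecreasing vectors are compared at the last coordinate where they differ. Repeating these operations therefore displays all $\binom{2K}{K}$ such vectors, and each is reached by at least one new swap.
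\end{proof}

Hence Theorem~\ref{thm:main} cannot be proved with an integer potential of polynomial range, even for Round Robin and truthful initial bids.

\section{Three or More Agents}
\label{sec:three}

Lucet et al.\ \cite{LSBBMN26} found a cycle of adjacent swaps for the sequence $12312$. We add one for $12321$, and show that every sequence satisfying a simple condition can reproduce one of the two.

\begin{definition}[straddled turn]
A turn $t$ of $\pi$ is \emph{straddled} if two distinct agents other than $\pi_t$ each have a turn before $t$ and a turn after $t$.
\end{definition}

\begin{theorem}
\label{thm:three}
If $\pi$ has a straddled turn, then $\IPS_\pi$ may cycle under adjacent swaps.
\end{theorem}

\begin{proof}
We start with five items. Each line of the tables below gives the first two items in the bids of agents $1$ and $2$, the order in which items are picked, and the agent who then exchanges her first two items. The first line is truthful, and the last line leads back to it. The left table is the cycle of \cite{LSBBMN26}, with the items renamed.
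\begin{center}
\begin{tabular}{cc|c|c}
\multicolumn{4}{c}{sequence $12312$}\\
\multicolumn{4}{c}{${\succ}=(abdec,cdabe,bcade)$}\\[2pt]
$r_1$ & $r_2$ & picks & mover\\ \hline
$ab$ & $cd$ & $acbde$ & $2$\\
$ab$ & $dc$ & $adbec$ & $1$\\
$ba$ & $dc$ & $bdcae$ & $2$\\
$ba$ & $cd$ & $bcade$ & $1$
\end{tabular}
\qquad\qquad
\begin{tabular}{cc|c|c}
\multicolumn{4}{c}{sequence $12321$}\\
\multicolumn{4}{c}{${\succ}=(abecd,cdbea,dacbe)$}\\[2pt]
$r_1$ & $r_2$ & picks & mover\\ \hline
$ab$ & $cd$ & $acdbe$ & $1$\\
$ba$ & $cd$ & $bcdea$ & $2$\\
$ba$ & $dc$ & $bdace$ & $1$\\
$ab$ & $dc$ & $adcbe$ & $2$
\end{tabular}
\end{center}
Every move has the following property.
\begin{itemize}
\item[$(*)$] If the mover changes $xy$ into $yx$, then she receives $x$ but not $y$ before the swap. After the swap she receives $y$, and either she also receives $x$, or she truly prefers $y$ to $x$.
\end{itemize}

Now let $t_3$ be the last straddled turn of $\pi$, and choose two agents who straddle it. For each of them, take her last turn before $t_3$ and her first turn after $t_3$. We obtain five \emph{main} turns $t_1<\cdots<t_5$ which, after renaming the agents, spell $12312$ or $12321$. Agents $1$ and $2$ have no turn between their own two main turns. Agent $3$ has no turn strictly between $t_3$ and $t_5$. Indeed, such a turn before $t_4$ would be straddled by $1$ and $2$, and such a turn after $t_4$ would make $t_4$ straddled by $3$ and $\pi_{t_5}$.

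Use the five \emph{main} items of the corresponding table. For every other turn, add one \emph{private} item belonging to the agent of that turn. Each of the agents $1,2,3$ ranks first the private items of her turns before her first main turn. She then ranks the main items as in the table, then her remaining private items, and then all other items. There is one exception: agent $\pi_{t_4}$ places the private items of her turns between $t_4$ and $t_5$ immediately after her first two main items. Any further agent ranks her own private items first. Utilities are lexicographic, that is, each item is worth more than all worse items together.

Consider any of the four bid vectors of the table, extended in this way. Before $t_4$, private items are picked by their owners at the non-main turns, and the main turns go as in the table. By turn $t_4$, agent $\pi_{t_4}$ has taken one of her first two main items. So, in her turns from $t_4$ to $t_5-1$, she takes the exceptional private items and exactly one main item, namely her first available one. The last main item is taken at turn $t_5$. Hence every agent receives her private items, and the main items are allocated as in the table.

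It remains to check that each move is a best adjacent swap. Write the mover's bid as $PxyR$, where $P$ consists of her early private items. A swap inside $P$, or of the last item of $P$ with $x$, only changes the order of her own picks. A swap inside $yR$ does not affect the run before her second main turn. By then $y$ is gone, since otherwise she would receive it under her current bid. So, whether she keeps her bid or makes any of these swaps, she receives $P$ and $x$ but not $y$. By $(*)$ and since utilities are lexicographic, exchanging $x$ and $y$ is strictly better.
\end{proof}

Together with Theorem~\ref{thm:main}, this decides convergence for Round Robin, and for every sequence that starts with two complete rounds, whatever the order within each round.

\begin{corollary}
\label{cor:dichotomy}
Under adjacent swaps:
\begin{enumerate}
\item[(a)] if $\pi$ can be cut into a prefix and a suffix that each contain all $n$ agents, then $\IPS_\pi$ converges if and only if $n\leq2$;
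\item[(b)] $\IRR$ converges if and only if $n\leq2$ or $m\leq n+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The case $n=1$ is trivial, and the case $n=2$ is Theorem~\ref{thm:main}. Let $n\geq3$. In (a), the last turn of the prefix is straddled. In (b), turn $3$ is straddled if $m\geq n+2$. If $m\leq n+1$, we argue as in \cite{LSBBMN26}. An agent with at most one turn never gains by leaving her truthful bid, so only agent $1$ moves, and each of her moves increases her utility.
\end{proof}

\section{Conclusion}

We proved that two additive agents who revise their bids by profitable adjacent swaps always stop, for every picking sequence and from any initial bids. This settles the conjecture of Lucet et al. For two-agent Round Robin, the worst-case length of an improvement path is $2^{\Theta(m)}$, and the final allocation can be far from EF1. With three or more agents, a single straddled turn is enough to allow a cycle.

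Three questions remain open. First, the path of Theorem~\ref{thm:lower} does not always use a best adjacent swap. For executions of two-agent $\IRR$ we therefore only have the upper bound $8^m$, and a polynomial bound is still possible. Second, we have not classified the sequences with three or more agents and no straddled turn. Third, Lucet et al.\ ask for a restriction on manipulations that guarantees both convergence and EF1. Proposition~\ref{prop:ef1} shows that adjacent swaps are not such a restriction, even for two agents.

\appendix
\section{Appendix}

\subsection{Two agents may converge to an allocation that is not EF1}
\label{app:ef1}

\begin{proof}[Proof of Proposition~\ref{prop:ef1}]
Let $T>11/\alpha$. The true rankings are $(acedgbf,abcdefg)$, with the following utilities.
\begin{center}
\begin{tabular}{c|ccccccc}
 & $a$ & $b$ & $c$ & $d$ & $e$ & $f$ & $g$\\ \hline
$v_1$ & $7$ & $2$ & $6$ & $4$ & $5$ & $1$ & $3$\\
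$v_2$ & $T+1$ & $T$ & $5$ & $4$ & $3$ & $2$ & $1$
\end{tabular}
\end{center}
Consider the improvement path
\[
\begin{aligned}
\{acedgbf,abcdefg\}[aceg,bdf]
&\mv{2}\{acedgbf,acbdefg\}[aedg,cbf]\\
&\mv{2}\{acedgbf,acdbefg\}[aegf,cdb]\\
&\mv{1}\{acdegbf,acdbefg\}[adeg,cbf]\\
&\mv{2}\{acdegbf,acdebfg\}[adgf,ceb]\\
&\mv{1}\{acedgbf,acdebfg\}[aegf,cdb]\\
&\mv{1}\{acedbgf,acdebfg\}[aebg,cdf].
\end{aligned}
\]
By Lemma~\ref{lem:swap}(a), a swap can change the allocation only if it exchanges an item that the mover picks with the next item of her bid, and the latter is available at that turn. This leaves at most three candidates per agent at each bid vector.

The first, second, fourth and sixth swaps are the only profitable ones for their mover. At the third and fifth swaps, the only other profitable choice is to exchange $g$ and $b$. This gains $1$, while the displayed swaps gain $3$ and $1$ respectively. So the path is an execution of $\IRR$.

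At the last bid vector, the three candidates of agent $1$ replace in her bundle $a$ by $c$, $e$ by $d$, and $b$ by $f$. The two candidates of agent $2$ replace $c$ by $e$, and $f$ by $g$. None is profitable, so this vector is a PNE under adjacent swaps. Agent $2$ has utility $11$. Since agent $1$ holds both $a$ and $b$, agent $2$ values $A(1)$ at $T$ or more after the removal of any one item. As $11<\alpha T$, the allocation is not $\alpha$-EF1.
\end{proof}

\end{document}
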